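# Hardness and Approximation Algorithms for the Fault-Tolerant k-Level Facility Location Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the metric fault-tolerant $k$-level facility location problem, each demand site $j$ must be served by $r_j$ disjoint chains of open facilities. Constant approximation factors are known when $k=1$, and for arbitrary $k$ when all $r_j=1$. We prove that, with $k$ part of the input, the general problem has no constant-factor approximation unless P = NP. Unless NP has quasi-polynomial-time algorithms, it has no $(\log k)^{1-\varepsilon}$-approximation. These bounds hold on tree metrics whose size and spread are polynomial in $k$.

We also give LP rounding algorithms for instances with $N$ points. They achieve the factor $O(\log N/\log\log N)$ when the spread is polynomial in $N$, and $O(\log^2N)$ on every metric. For polynomial spread, the first factor matches the integrality gap of the natural relaxation and, under the Exponential Time Hypothesis, is optimal up to a factor $O(\log\log N)$. When all requirements are equal, we obtain a 9-approximation for every $k$.

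## 1 Introduction

An instance of the fault-tolerant $k$-level facility location problem (FT-$k$-LFLP) has a set $D$ of demand sites and disjoint sets $\mathcal F_1,\dots,\mathcal F_k$ of facilities, with union $\mathcal F$. Facility $i$ has an opening cost $f_i\ge0$. Site $j$ has an integer *requirement* $1\le r_j\le\min_t|\mathcal F_t|$. Distances on $D\cup\mathcal F$ are given by a metric $d$, and several points may share a position.

A *chain* is a sequence $p=(i_1,\dots,i_k)$ with $i_t\in\mathcal F_t$. Its length, and its cost to site $j$, are

$$\operatorname{len}(p)=\sum_{t=2}^k d(i_{t-1},i_t),\qquad c_j(p)=d(j,i_1)+\operatorname{len}(p).$$

We must open a set $O\subseteq\mathcal F$ and give each site $j$ a family $\varphi(j)$ of $r_j$ chains in $O$, no two of which share a facility. The objective is to minimize

$$\sum_{i\in O}f_i+\sum_{j\in D}\sum_{p\in\varphi(j)}c_j(p).$$

Site $j$ then keeps a working chain after any $r_j-1$ failures. Different sites may share facilities freely.

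We write $N=|D|+|\mathcal F|$, so that $r_jk\le N$. The *spread* $\Delta$ is the ratio of the largest distance to the smallest positive one. A *$\rho$-approximation algorithm* takes polynomial time and returns a solution within a factor $\rho$ of the optimum.

Two special cases are well studied. With all $r_j=1$ we have the $k$-level problem ($k$-LFLP). Aardal, Chudak, and Shmoys [1] approximate it within 3 by LP rounding. Ageev, Ye, and Zhang [3] obtain 3.27 combinatorially by refining the path reduction of Ageev [2]. Neither factor depends on $k$. Better factors are known for small $k$ [5, 21], and [12] describes the current position for $k=1$. Krishnaswamy and Sviridenko [17] proved a hardness factor of 1.61.

With $k=1$ we have the fault-tolerant problem of Jain and Vazirani [16]. Guha, Meyerson, and Munagala [10] gave the first constant factor for arbitrary requirements. It was improved to 2.076 by Swamy and Shmoys [19] and to 1.725 by Byrka, Srinivasan, and Swamy [6].

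For the general problem, the level-splitting idea of [3] gives a factor $O(k)$. Suppose an optimal solution has facility cost $F_t^*$ on level $t$ and connection cost $C^*$. The one-level instance on $\mathcal F_t$ then has a solution of cost at most $F_t^*+C^*$. Solve these $k$ instances approximately, and join the facilities of each site into chains. Joining at most doubles the connection cost. We know of no earlier guarantee better than $O(k)$, and of no hardness factor above 1.61.

Since neither the levels nor the requirements alone cost more than a constant, it is natural to ask whether the dependence on $k$ can be removed. In this paper we show that it cannot, and we determine the approximability almost exactly for polynomial spread.

First (Theorem 1), we exclude every constant factor unless P = NP. Under the Exponential Time Hypothesis (ETH) [14] we exclude every factor $o(\log k/(\log\log k)^2)$. The same construction gives an unconditional integrality gap of $\Omega(\log k/\log\log k)$. All these instances have $N$ and $\Delta$ polynomial in $k$.

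The construction exploits the point at which the path reduction breaks down. In $k$-LFLP, a site whose chain meets another site's chain can adopt that chain at a proportional cost. With requirements, the adopted chain may merely displace one that the site already needs. We use this effect to impose different constraints on about $\log k$ classes of sites that stand at the same position. Geometrically increasing costs were used to separate classes of terminals in [8], and hardness was amplified by recursive composition in [13]. Our construction is related in spirit to both.

Second (Theorem 2), we round the natural relaxation within $O(\log(N\Delta)/\log\log(N\Delta))$, and within $O(\log^2N)$ for any spread. For polynomial spread, the worst integrality gap is therefore $\Theta(\log N/\log\log N)$.

Finally (Theorem 3), equal requirements admit a 9-approximation. So the hardness needs both many levels and unequal requirements.

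## 2 The lower bound

### 2.1 Definitions and notation

A *flow* $x$ assigns nonnegative weights to chains. Its *value* $|x|$ is the total weight, and its *load* $x(i)$ is the weight of the chains through $i$. We extend $\operatorname{len}$ and $c_j$ linearly to flows. The natural relaxation is

$$\min\ \sum_i f_iy_i+\sum_j c_j(x^j)\quad\text{subject to}\quad |x^j|=r_j,\quad x^j(i)\le y_i\le1\quad(j\in D,\ i\in\mathcal F).\tag{LP}$$

Written with arc variables, it has polynomial size. We use the following standard form of flow integrality.

**Lemma 1.** *Every network flow is the mean of a random integral flow in which each arc value, each node load, and the total value are rounded up or down. Given a linear function of the arc values, one can find in polynomial time such a rounding on which the function is at most its mean.* □

In particular, a flow with loads at most 1 rounds to a family of disjoint chains with the same expected loads and costs.

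A *game* has $n$ variables and $n$ constraints, both indexed by $\mathbb Z_n$. Its labels form $\mathbb Z_q$, where $q\ge n$ is prime. For $s=1,\dots,g$ there is a bijection $\sigma_s$ from constraints to variables, and $\sigma_1(u),\dots,\sigma_g(u)$ are distinct for each constraint $u$. Each pair $(u,s)$ carries a map $\pi_{u,s}:\mathbb Z_q\to\mathbb Z_q$. The *agreement* of the game is the maximum, over labelings $\lambda$ of the variables, of

$$\Pr_{u,s,s'}\big[\pi_{u,s}(\lambda(\sigma_s(u)))=\pi_{u,s'}(\lambda(\sigma_{s'}(u)))\big],$$

where $u,s,s'$ are independent and uniform. The agreement is always at least $1/g$.

**Lemma 2.** *Given a 3SAT formula of size $\nu$ and $0<\eta<1/2$, one can construct in time $\nu^{O(\log(1/\eta))}$ a game with $1/\eta\le q\le\nu^{O(\log(1/\eta))}$. Its agreement is 1 if the formula is satisfiable, and at most $\eta$ otherwise.*

*Proof.* We use the PCP theorem [4] and parallel repetition [18], applied to Feige's regular version of 3SAT [9]. For each $t$ they give a projection game on a simple biregular graph of size $\nu^{O(t)}$, with alphabets of size at most $7^t$. Its value is 1 if the formula is satisfiable, and $2^{-\Omega(t)}$ otherwise. Choose $t=O(\log(1/\eta))$ so that the latter is at most $\eta$. The side whose labels are projected supplies the variables, and the other side supplies the constraints.

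Replace each vertex by as many copies as the other side has vertices, and each edge by a complete bipartite graph. Choosing a random copy of each vertex shows that the value is unchanged. The graph is now regular with equal sides, so it splits into perfect matchings $\sigma_s$. Pad the alphabet to a suitable prime size by duplicating a label.

Given a labeling of the variables, label each constraint by the projection from a random neighbor. This shows that the agreement is at most the value. □

The main result of this section is as follows.

**Theorem 1.** *On tree metrics with $N$ and $\Delta$ polynomial in $k$, FT-$k$-LFLP has*

*(i) no constant-factor approximation algorithm, unless P = NP;*

*(ii) no $(\log k)^{1-\varepsilon}$-approximation algorithm for any fixed $\varepsilon>0$, unless NP has quasi-polynomial-time algorithms;*

*(iii) no $o(\log k/(\log\log k)^2)$-approximation algorithm, unless ETH fails;*

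*(iv) instances, for infinitely many $k$, on which (LP) has integrality gap $\Omega(\log k/\log\log k)$.*

### 2.2 The construction

Fix $m\ge2$ and put $\eta=1/(100m^4)$. Take a game with $q\ge100m^4$.

The instance has $m$ *classes* of demand sites. Each class repeatedly tests constraints of the game, and class $i+1$ does so much faster than class $i$. If the game has agreement 1, all classes can use the same costly facilities. If its agreement is small, each class needs almost entirely its own.

**Locations.** Let $G=\mathbb Z_q\times\mathbb Z_q\times\mathbb Z_n$. A *location* is a point $z=(z_1,\dots,z_m)\in G^m$, and we write $z_i=(b_i,a_i,e_i)$. Put $R_i=(qg)^{i-1}$. Give the coordinates $b_i,a_i,e_i$ the weights $R_i,\ gR_i,\ R_{i+1}$, respectively. The distance between two locations is the largest weight of a coordinate in which they differ. This is an ultrametric.

We group the locations in three ways for each class $i$.

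- An *$i$-cell* is obtained by fixing $e_i,z_{i+1},\dots,z_m$. There are $n_i=n|G|^{m-i}$ such cells.
- Fixing $a_i$ as well gives one of the $q$ *blocks* of the cell.
- Fixing $b_i$ as well gives one of the $q$ *spots* of the block.

Leaving a spot, a block, or a cell costs at least $R_i$, $gR_i$, or $R_{i+1}$, respectively. A block has diameter $R_i$, and a cell has diameter $gR_i$.

**The schedule.** A *seed* is a triple $(h,H,H')$, where $h\in\mathbb Z_n$ and $H,H'$ are affine maps on $\mathbb Z_q$. We evaluate these maps on variables and constraints through their indices $0,\dots,n-1$. There are $q^4n$ seeds. The values of a random affine map at two distinct points are independent and uniform.

We first list the *work levels*, using nested loops.

- A *step* of class $m$ is one work level.
- A *round* of class $i$ consists of $g$ steps, numbered $s=1,\dots,g$, with a common seed.
- A *sweep* of class $i$ consists of one round for each seed.
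- A step of class $i<m$ consists of $q$ sweeps of class $i+1$.

Put $P=q^5ng$. The whole schedule consists of $qP^m$ sweeps of class 1. Thus class $i$ has $L_i=P^{m+i}$ steps, and there are $T=L_m$ work levels.

The *state* of a class is its current seed and step number. Within a sweep of class $i+1$, the states of classes $1,\dots,i$ are constant. At a random work level of that sweep, the states of the other classes are independent and uniform.

Before the first work level of each round of class $i$, insert one more level, the *$i$-checkpoint* of that round. It has the same states as that work level. If several classes start a round together, their checkpoints are inserted in any order.

**Active locations.** A *message* is a pair $(v,\alpha)$ of a variable and a label. When class $i$ has state $(h,H,H',s)$, define

$$E_i(v,\alpha)=\big(\alpha+H(v),\ \pi_{u,s}(\alpha)+H'(u),\ u+h\big)\in G,\qquad u=\sigma_s^{-1}(v).$$

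This map is injective. At each level put

$$X_i=\{z:\ \text{some message }(v,\alpha)\text{ has }z_l=E_l(v,\alpha)\text{ for all }l\le i\}.$$

Then $X_1\supseteq\dots\supseteq X_m$. The *depth* of a location is the number of these sets that contain it. Locations of depth $m$ are *hot*. There are $nq$ of them, one for each message.

Each $i$-cell contains exactly $q$ locations of $X_i$. They have the same variable and different labels, and they lie in different spots. Every spot of class $i$ is a union of $l$-cells for each $l<i$. Hence the number

$$\theta_i=\sum_{l<i}|X_l\cap\text{spot}|$$

is the same for all spots of class $i$ and all levels.

For a random seed, $E_l(v,\alpha)$ is uniform on $G$. We therefore have the following property for $i<m$.

> **(U)** During a sweep of class $i+1$, each location of $X_i$ is hot at exactly a fraction $n/n_i$ of the work levels.

**Facilities.** Each facility has a location and a *toll*. The distance between two distinct facilities is the distance between their locations plus both tolls. In other words, each facility hangs from its location by a private edge, so the metric is a tree metric. A chain pays for its movement between locations, and it pays each toll on its way once or twice.

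Define the *budgets*

$$B_i=n_iL_iR_i,\qquad\text{so that}\qquad B_{i+1}=q^4g^2B_i.$$

At every level, a location of depth $p$ has $p$ facilities, numbered $1,\dots,p$. All tolls and opening costs are zero, with the following exceptions.

- At a hot location of a work level, facility 1 is *priced*: it has opening cost $mR_m$. Facility $l\ge2$ there has toll $t_l=B_l/(nqT)$.
- At an $i$-checkpoint, all facilities numbered $i$ or higher have toll $R_{i+1}$. Each $i$-cell also receives one additional facility, its *gate*, at any of its locations. Gates have no toll and no opening cost.

Put $F=mB_m$. This is the cost of opening $nT$ priced facilities.

**Demand sites.** Class $i$ consists of $B_m/B_i$ identical sites with requirement

$$r_i=n_i(q^2\theta_i+1).$$

All sites stand at one location and have toll zero.

The instance has $k=q^{\Theta(m)}$ levels. Its size, spread, and construction time are $q^{O(m)}$, which is polynomial in $k$.

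### 2.3 Analysis

The theorem rests on two lemmas.

**Lemma 3.** *Let labels $\alpha(u,s)$ be given such that $\pi_{u,s}(\alpha(u,s))$ depends only on $u$. Then a site of class $i$ has $r_i$ disjoint chains of total cost at most $10B_i$. These chains use the priced facility with message $(v,\alpha)$ only if $\alpha=\alpha(\sigma_s^{-1}(v),s)$, where $s$ is the current step number of class $i$.*

**Lemma 4.** *If the agreement is at most $\eta$, every solution costs at least $mF/2$.*

We derive the theorem before proving them.

*Proof of Theorem 1.* Suppose a labeling $\lambda$ has agreement 1. Apply Lemma 3 with $\alpha(u,s)=\lambda(\sigma_s(u))$. Only priced facilities with messages $(v,\lambda(v))$ are used, and there are $n$ of them per work level. The total cost is at most $F+10mB_m=11F$. By Lemmas 2 and 4, an approximation factor below $m/22$ therefore decides 3SAT. The instances satisfy

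$$\Omega(m)\le\log k\le O(m\log m\log\nu).$$

Constant $m$ gives (i). Taking $m=\lceil(\log\nu)^A\rceil$ for a large constant $A$ gives (ii). Taking $m=\lceil\sqrt\nu\rceil$ gives instances of size $2^{o(\nu)}$ with $m=\Omega(\log k/(\log\log k)^2)$, which proves (iii).

For (iv), take a prime $q$ between $200m^4$ and $400m^4$, and set

$$n=g=q,\qquad\sigma_s(u)=u+s,\qquad\pi_{u,s}(\alpha)=\alpha+u(u+s).$$

The variables $v=u+s$ and $v'=u+s'$ are independent of each other and of $u$. If $v\ne v'$, the equation $\lambda(v)+uv=\lambda(v')+uv'$ holds for exactly one $u$. So the agreement is at most $2/q\le\eta$, and Lemma 4 applies.

For each $\beta\in\mathbb Z_q$, apply Lemma 3 with $\alpha(u,s)=\pi_{u,s}^{-1}(\beta)$, and average the resulting families over $\beta$. Each site then puts load at most $1/q$ on each priced facility. Hence (LP) has value at most $11F$. The gap is at least $m/22$, and $k=m^{\Theta(m)}$. □

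*Proof of Lemma 3.* We use two kinds of chains.

For every $l<i$, every $l$-cell, and every label, a *base chain* follows the location of $X_l$ with that label in that cell. There are $n_iq^2\theta_i$ base chains.

Each $i$-cell also has one *extra chain*. If class $i$ has state $(h,H,H',s)$, put $u=e_i-h$. The extra chain occupies the location of $X_i$ in the cell whose label is $\alpha(u,s)$. At an $i$-checkpoint it visits the gate instead.

A location of depth $p$ carries $\min(p,i-1)$ base chains. Gates aside, it carries an extra chain only if $p\ge i$. We give these chains the lowest-numbered facilities, except at hot locations of work levels. There the base chains take facilities $2,\dots,i$, and the extra chain takes facility 1. The chains are disjoint and use priced facilities only as stated.

Their cost has four parts.

1. Reaching the first locations costs at most $r_iR_{m+1}\le2qn_1(qg)^m\le B_1\le B_i$.
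2. During a round, the coordinate $a_i$ of an extra chain is constant, so each change of step costs at most $R_i$. Starting a round takes at most three moves inside the cell. The extra chains thus move a total distance of at most $4B_i$.
3. Tolls at work levels cost at most $2\sum_{l\le i}B_l\le4B_i$.
4. For $l<i$, the base chains following $X_l$ move inside their cells once per step of class $l$. This costs at most $qgB_l$. Tolls at the $l$-checkpoints cost at most $2mqn_l(L_l/g)R_{l+1}=2mq^2B_l$. No tolls are paid at other checkpoints. The sum over $l<i$ is at most $B_i$.

The total is at most $10B_i$. □

For the rest of this section, assume that the agreement is at most $\eta$ and that some solution costs less than $mF/2$. In each class $i$, choose the site whose chains are cheapest, and call these the *$i$-chains*. They cost at most $m^2B_i$ in total.

We now locate the surplus of $i$-chains in each cell. Suppose that at some work level an $i$-cell holds more than $q^2\theta_i$ of them. Choose its first block with more than $q\theta_i$ chains, and then the first spot of that block with more than $\theta_i$ chains. This spot is the *pointer* of the cell. A cell with at most $q^2\theta_i$ chains has no pointer.

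At a work level, a spot that misses $X_i$ has only $\theta_i$ facilities. So each pointer contains exactly one location of $X_i$. Let $Y_i$ be the set of these locations. For $i<m$, let $A_i$ consist of the locations that stay in $Y_i$ throughout the current sweep of class $i+1$. Put $A_m=Y_m$.

Expectations of the sizes of these sets refer to a uniformly random work level.

**Lemma 5.** *We have $\mathbb E|A_i|\ge(1-3m^2/q)\,n_i$. Moreover, on average over $i$-cells and rounds of class $i$, the pointer visits at most $3m^2$ blocks during the round.*

*Proof.* At an $i$-checkpoint, each cell has exactly $q^2\theta_i+1$ facilities without a toll. This is also the average number of $i$-chains per cell. Hence the number of cells with fewer chains is at most the number of chains that pay a toll there.

Any other cell has a pointer throughout the round, unless a chain leaves it. Paying a checkpoint toll and leaving a cell each cost at least $R_{i+1}$. There are $n_iL_i/g$ pairs of a cell and a round. The fraction of them in which the pointer is ever missing is therefore at most

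$$\frac{m^2B_i/R_{i+1}}{n_iL_i/g}=\frac{m^2}{q}.$$

A pointer can change, appear, or disappear only when a chain enters or leaves a spot of its cell. Such a move costs at least $R_i$ and affects at most two cells. So there are at most $2m^2n_iL_i$ changes. For $i<m$, there are $qn_iL_i$ pairs of an $i$-cell and a sweep of class $i+1$. At most a fraction $2m^2/q$ of these pairs see a change. This proves the first claim.

The block of the pointer depends only on the numbers of chains in the blocks. A move that changes these numbers costs at least $gR_i$. So the block changes at most $2m^2n_iL_i/g$ times in total. The average number of blocks visited is at most $1+2m^2\le3m^2$. □

The next lemma says that a faster class rarely meets a slower one.

**Lemma 6.** *For $i<j$, we have $\mathbb E|A_i\cap Y_j|\le n_j/(4m)$.*

*Proof.* Consider a $j$-cell, given by $e_j,z_{j+1},\dots,z_m$, and a round of class $j$ with seed $(h_j,H_j,H'_j)$. During the round, $A_i$ and the maps $E_1,\dots,E_{j-1}$ are constant. Put $u=e_j-h_j$.

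For $a\in\mathbb Z_q$ and a message $(v,\alpha)$, define the location

$$z(a,v,\alpha)=\big(E_1(v,\alpha),\dots,E_{j-1}(v,\alpha),\ (\alpha+H_j(v),a,e_j),\ z_{j+1},\dots,z_m\big).$$

Define also

$$M_a(v)=\{\alpha:z(a,v,\alpha)\in A_i\},\qquad \psi(a)=\Pr_s\big[a-H'_j(u)\in\pi_{u,s}(M_a(\sigma_s(u)))\big].$$

Suppose that during step $s$ the cell's location in $Y_j$ lies in block $a$ and belongs to $A_i$. It then equals $z(a,\sigma_s(u),\alpha)$ for some $\alpha$ with $a=\pi_{u,s}(\alpha)+H'_j(u)$. So $s$ is counted in $\psi(a)$.

Let $V$ be the set of blocks that the pointer visits in the round. The fraction of work levels of the round at which the cell meets $A_i\cap Y_j$ is at most

$$\sum_{a\in V}\psi(a)\le\sqrt{|V|}\,\Big(\sum_a\psi(a)^2\Big)^{1/2}.\tag{1}$$

We bound the mean of $\psi(a)^2$ over rounds. Fix the cell, the value $a$, and the enclosing sweep of class $i+1$. This fixes $A_i$ and the states of classes up to $i$. For $i<l<j$, also fix the step number and the seed component $h_l$. The maps $H_l,H'_l$ of these classes, and the whole seed of class $j$, remain independent and uniform.

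Consider the $i$-cell containing $z(a,v,\alpha)$. Its coordinates $b_l,a_l$ for $i<l<j$, together with $b_j$, are independent and uniform. Its other coordinates are determined by $v$. Thus the distribution of this cell does not depend on $\alpha$. Each $i$-cell contains at most one location of $A_i$. Therefore the probabilities $p_v(\alpha)=\Pr[\alpha\in M_a(v)]$ satisfy

$$\sum_\alpha p_v(\alpha)\le1.$$

For $v\ne v'$, the sets $M_a(v)$ and $M_a(v')$ are independent, because they evaluate each affine map at distinct points. Neither set depends on $h_j$ or $H'_j$. So $u$ and $a-H'_j(u)$ are uniform, and are independent of each other and of these sets. Writing $v=\sigma_s(u)$ and $v'=\sigma_{s'}(u)$, we obtain

$$\mathbb E\,\psi(a)^2=\frac1q\,\mathbb E\,\big|\pi_{u,s}(M_a(v))\cap\pi_{u,s'}(M_a(v'))\big|,$$

where the right side also averages over $s$ and $s'$.

The terms with $s=s'$ contribute at most $1/g\le\eta$ to the expectation on the right. For fixed $u$ and $s\ne s'$, the expected size of the intersection is at most

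$$\sum_{\alpha,\alpha'}p_v(\alpha)\,p_{v'}(\alpha')\,\mathbf 1\big[\pi_{u,s}(\alpha)=\pi_{u,s'}(\alpha')\big].$$

Complete each $p_v$ to a probability distribution, and label the variables independently by these distributions. The displayed sum is at most the probability that this labeling agrees on $(u,s,s')$. So these terms also contribute at most $\eta$.

Hence $\mathbb E\sum_a\psi(a)^2\le2\eta$. By Lemma 5 and the Cauchy–Schwarz inequality, the average of (1) over cells and rounds is at most $\sqrt{6m^2\eta}<1/(4m)$. □

*Proof of Lemma 4.* For $i<j<m$, the set $A_i\cap A_j$ is constant during each sweep of class $j+1$. Property (U) and Lemmas 5 and 6 give

$$\mathbb E|A_i\cap X_m|\ge(1-3m^2/q)\,n,\qquad\mathbb E|A_i\cap A_j\cap X_m|\le\frac n{4m}.$$

When an index equals $m$, the same bounds follow without (U), since $A_m\subseteq X_m$. By inclusion–exclusion,

$$\mathbb E\Big|X_m\cap\bigcup_iA_i\Big|\ge mn\Big(1-\frac{3m^2}q-\frac18\Big)\ge\frac34\,mn.$$

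Take a hot location in $A_i$. Its spot holds at least $\theta_i+1$ of the $i$-chains. The other locations of the spot have $\theta_i-(i-1)$ facilities in total. So at least $i$ of the $i$-chains pass through the hot location.

If its priced facility is closed, one of these chains uses a facility numbered above $i$. This is impossible for $i=m$. For $i<m$ it costs at least $t_{i+1}$, so it happens at most $m^2B_i/t_{i+1}\le m^2nT/q^3$ times.

Thus at least $(3/4-m^2/q^3)\,mnT>mnT/2$ priced facilities are open. They cost more than $mF/2$, which is a contradiction. □

## 3 The rounding algorithms

### 3.1 Definitions and high level description

Let $(x,y)$ be a feasible solution of (LP), and put $C_j=c_j(x^j)$.

For the analysis we trim the flows. Round $x^j$ by Lemma 1, and condition on the cost being at most $2C_j$. This event has probability at least $1/2$. The conditional mean is a flow $\tilde x^j$ of value $r_j$ and cost at most $C_j$. Its loads are at most $\min(1,2y_i)$, and each of its chains costs $j$ at most $2C_j$.

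Rounding the flows of different sites separately could pay for a facility many times. We instead fix a *price* $\ell$ for a chain and round a single flow of maximum profit. Near each site, this flow supplies some number of disjoint chains. If there are too few, they are cheap. If there are too many, their excess cost is proportional to the surplus. Each site then interpolates between two consecutive prices, as in the Lagrangian method of Jain and Vazirani [15].

To preserve the number of chains near every site, we group their starting points into unit bundles. Such bundles are used in one-level fault-tolerant rounding [11, 20].

### 3.2 Algorithm Price&Round

Let $d_{\min}$ and $d_{\max}$ be the smallest positive distance and the largest distance. If all distances vanish, take both to be 1. Put $\bar y_i=\min(1,4y_i)$.

**Algorithm Price&Round**

*Input:* a feasible solution $(x,y)$ of (LP) and an integer $K\ge2$.

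For $\ell=K^hd_{\min}/14$, $h=0,1,\dots$, up to the first value above $2Nd_{\max}$, do the following.

1. Find a flow $w$ that maximizes $\ell|w|-\operatorname{len}(w)$ subject to $w(i)\le\bar y_i$ for all $i$.
2. Regard the loads of $w$ on $\mathcal F_1$ as divisible mass. While at least one unit is unassigned, find a smallest ball, centered at a demand site, that contains a unit of unassigned mass. Make exactly one such unit a *bundle*.
3. Add a node for each bundle, and route the bundle's mass from the source through this node. Round the resulting network flow by Lemma 1. This gives a family of disjoint chains in which each bundle starts its own chain. Open all facilities on these chains.

Finally, give each site $j$ a cheapest family of $r_j$ disjoint open chains, using a minimum-cost flow.

The main result of this section is as follows.

**Theorem 2.** *In deterministic polynomial time one can find a solution of FT-$k$-LFLP whose cost is at most*

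$$O\Big(\min\Big\{\frac{\log(N\Delta)}{\log\log(N\Delta)},\ \log^2N\Big\}\Big)$$

*times the optimum of (LP).*

We first analyze a single price.

**Lemma 7.** *For each site $j$ and price $\ell$ there is an integer $n$, determined before Step 3, with the following properties. Write $r=r_j$ and $C=C_j$.*

*(i) We have $n\ge r-C/\ell-1$. If $\ell>2C$, then $n\ge r$.*

*(ii) Step 3 opens $n$ disjoint chains, each costing $j$ at most $13\ell$, whose expected total cost to $j$ is at most*

$$19\ell\max(n-r,0)+24C+37\ell.$$

*Proof.* Every chain made of arcs that carry flow in $w$ has length at most $\ell$. Otherwise, removing a little flow along it would raise the profit. In particular, this holds for the chains opened in Step 3.

Let $w_\rho$ be the part of $w$ on chains that have a facility within distance $\rho$ of $j$. Let $x_\rho$ be the part of $\tilde x^j$ on chains of cost at most $\rho$. Then $w-w_\rho+x_\rho$ is feasible in Step 1, so

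$$\ell|w_\rho|-\operatorname{len}(w_\rho)\ge\ell|x_\rho|-\operatorname{len}(x_\rho).\tag{2}$$

Put $w'=w_{3\ell}$, $b=|w'|$, and $n=\lfloor b\rfloor$. Since $\rho(r-|x_\rho|)+\operatorname{len}(x_\rho)\le C$, inequality (2) at $\rho=3\ell$ gives

$$0\le\operatorname{len}(w')\le\ell(b-r)+C.\tag{3}$$

This proves the first claim of (i).

Now let $\ell>2C$, and suppose that $b=r-\delta$ with $\delta>0$. By (3), $\delta<1/2$. By Lemma 1, the arc values of $w'$ can be written as $(1-\delta)w^++\delta w^-$, where $w^+$ has value $r$ and loads at most 1. In $w$, replace $w'$ by

$$(1-2\delta)w^++2\delta\tilde x^j.$$

Loads outside the ball of radius $3\ell$ around $j$ do not increase. Inside the ball, only the replacement carries load, and this load is at most 1. If $\bar y_i<1$, the load is also at most

$$\Big(\frac{1-2\delta}{1-\delta}+\delta\Big)\bar y_i\le\bar y_i.$$

So the new flow is feasible. Its profit is larger by at least $\delta\ell-2\delta C>0$, a contradiction. This proves (i).

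For (ii), let $\Phi$ be the weighted sum of the distances from $j$ to the starting points of the chains of $w'$. Each such distance is at most the distance to the chain's nearest facility plus the chain's length. By (2), $|w_\rho|\ge|x_\rho|-C/\ell$. Also $\int_0^\infty(r-|x_\rho|)\,d\rho\le C$. Together with (3), these give

$$\Phi\le\int_0^{3\ell}(b-|w_\rho|)\,d\rho+\operatorname{len}(w')\le4\ell(b-r)+5C.\tag{4}$$

For $a=1,\dots,n$, let $\rho_a$ be the least radius around $j$ that contains $a$ units of the mass of Step 2. All chains of $w'$ start within $4\ell$ of $j$, so $\rho_a\le4\ell$. Ordering the mass by distance gives $\sum_{a<n}\rho_a\le\Phi$. Hence $\sum_{a\le n}\rho_a\le\Phi+4\ell$.

The radii chosen in Step 2 never decrease. After all bundles of radius at most $\rho_a$ have been formed, the ball of radius $\rho_a$ around $j$ has less than one unassigned unit. So at least $a$ of these bundles meet the ball, and they lie within $3\rho_a$ of $j$. We can therefore choose $n$ distinct bundles, with the $a$-th within $3\rho_a$ of $j$. Take their chains. Each costs $j$ at most $12\ell+\ell$.

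A chosen chain that starts within $2\ell$ of $j$ stays within $3\ell$ of $j$. The total length of such chains is at most the length of all rounded arcs inside that ball, whose expectation is at most $\operatorname{len}(w')$. Any other chosen chain has length at most half the distance from $j$ to its start. The expected total cost is thus at most

$$\tfrac92(\Phi+4\ell)+\operatorname{len}(w').$$

Now (3), (4), and $b<n+1$ give (ii). □

**Lemma 8.** *Price&Round always returns a feasible solution. Its expected cost is at most*

$$O\big(1+\log_K(N\Delta)\big)\sum_if_iy_i+143K\sum_jC_j,$$

*and this bound can be attained deterministically.*

*Proof.* At each price, facility $i$ is opened with probability at most $4y_i$. This gives the first term.

Fix a site, and write $r=r_j$ and $C=C_j$. Let $\ell$ be the first price at which Lemma 7 gives $n\ge r$. It exists because $C\le Nd_{\max}$. If it is the smallest price, each of the $n$ chains costs less than $d_{\min}$, and hence costs zero.

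Otherwise, let $n'<r$ be the number of chains at price $\ell/K$. Lemma 7(i) gives

$$\ell\le2KC,\qquad r-n'\le KC/\ell+1.$$

Give weight $\mu=(r-n')/(n-n')$ to the family at price $\ell$, and weight $1-\mu$ to the family at price $\ell/K$. The result is a flow of value $r$ on open facilities, with loads at most 1. By Lemma 1 there are $r$ disjoint open chains of no greater cost. Since $\mu(n-r)\le r-n'$, the expected cost is at most

$$19\ell(r-n')+24C+37\ell\le19KC+24C+56\ell\le143KC.$$

The only random terms in these estimates are the opening costs at each price and the lengths of rounded arcs inside fixed balls. They are linear in the rounded flows, with coefficients that can be computed before any rounding. The second part of Lemma 1 makes the algorithm deterministic. □

### 3.3 Arbitrary spread

To remove the dependence on $\Delta$, we need to reduce the flow through one position at all levels simultaneously.

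**Lemma 9.** *Let $H$ be a set of points at mutual distance zero, and let $x$ be a rational flow of value $r\ge1$. There is a flow of value $r-1/2$ with no greater cost $c_j$ and no greater loads, whose total load on each $\mathcal F_t\cap H$ is at most $\max(x(\mathcal F_t\cap H)-1/2,\ 0)$.*

*Proof.* Write $x$ as a multiset of chains of weight $1/(2h)$. We show how to reduce their number by one, while removing one visit to $H$ at every level that has one. Doing this $h$ times proves the lemma.

If no chain visits $H$, delete any chain. Otherwise, let $t_1<t_2<\cdots$ be the levels at which $H$ is visited, and let $p_a$ be a chain in $H$ at level $t_a$. Delete the visits of $p_1$ before level $t_1$. For each $a$, delete the visits of $p_a$ from level $t_a$ up to level $t_{a+1}-1$, or up to level $k$ for the last $a$.

Whenever $p_{a+1}\ne p_a$, redirect the arc of $p_{a+1}$ that enters level $t_{a+1}$ to the facility of $p_a$ on that level. Both $p_a$ at level $t_a$ and $p_{a+1}$ at level $t_{a+1}$ lie in $H$. By the triangle inequality, the redirected arc grows by at most the length of $p_a$ between these two levels. That part of $p_a$ has been deleted, so the cost does not increase. □

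*Proof of Theorem 2.* Start from an optimal solution of (LP). Lemma 8 with $K=\Theta(\sqrt{\log(N\Delta)})$ gives the first bound.

For the second, put $M=N^2$ and $\hat y_i=\min(1,2y_i)$. For each integer $h$, let $\mathcal P_h$ be the partition of all points into the components formed by edges of length at most $M^h$. These components form a laminar family.

We first open a set $O_0$ such that, for every component $H$ and every level $t$,

$$|O_0\cap\mathcal F_t\cap H|\ge\big\lceil\hat y(\mathcal F_t\cap H)-\tfrac12\big\rceil.\tag{5}$$

The vector $\min(1,2\hat y)$ satisfies these inequalities. To see this, let the right side be $p$, and suppose that $a<p$ facilities of the set have $\hat y_i\ge1/2$. The others have mass above $p-a-1/2$, which doubles to at least $p-a$. A laminar system is totally unimodular, so we can find $O_0$ of cost at most $4\sum_if_iy_i$. This set serves every site with $C_j=0$ at no cost.

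Each remaining site satisfies $M^{h+1}<C_j\le M^{h+2}$ for some $h$. Its trimmed flow lies in its own component $S\in\mathcal P_{h+3}$. We treat the sites with the same pair $(h,S)$ as one subinstance.

Contract the components of $\mathcal P_h$ inside $S$, and let $d'$ be the resulting shortest-path metric. It has spread at most $NM^3$, and $d'\le d\le d'+NM^h$. The chains of a site have at most $N$ edges in total. So returning from $d'$ to $d$ adds at most $N^2M^h\le C_j$ to their cost.

Let $H\subseteq S$ be the component of $\mathcal P_h$ with more than $|S|/2$ points, or the empty set if there is none. For each site of the subinstance, modify $\tilde x^j$ as follows.

1. Apply Lemma 9 in the metric $d'$.
2. Spread the remaining load on each $\mathcal F_t\cap H$ evenly over its facilities in $O_0$. By (5), all loads stay at most 1.
3. Round by Lemma 1 and condition on the value being $r_j$. This event has probability $1/2$.

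We obtain a flow of value $r_j$ and $d'$-cost at most $2C_j$. Inside $H$ it uses only $O_0$, and outside $H$ its loads are at most $\bar y_i$.

Make the facilities of $O_0$ free, solve (LP) for the subinstance, and apply Lemma 8 with $K=2$. The resulting cost is

$$O(\log N)\Big(\sum_{i\in\mathcal F\cap(S\setminus H)}f_iy_i+\sum_jC_j\Big),$$

where $j$ ranges over the sites of the subinstance.

Each site belongs to one subinstance. Whenever a facility lies in $S\setminus H$, its component at least doubles in size between $\mathcal P_h$ and $\mathcal P_{h+3}$. This happens for at most $3\log_2N$ values of $h$. Summing over the subinstances gives the factor $O(\log^2N)$. □

### 3.4 Equal requirements

When requirements are equal, a site that lacks some chains can borrow them from a neighbor. We combine this observation with the filtering of Charikar, Guha, Tardos, and Shmoys [7].

**Theorem 3.** *If all sites have the same requirement $r$, then FT-$k$-LFLP has a 9-approximation algorithm for all $k$ and $r$.*

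*Proof.* The case $r=1$ is covered by [1], so let $r\ge2$. Solve (LP) and process the sites in nondecreasing order of $C_j$. Make $j$ a *center* unless an earlier center lies within $6C_j/r$ of it.

For a center $j$, let $R_j$ be half the distance to the nearest other center. Then $R_j>3C_j/r$. Keep the chains of $x^j$ that cost less than $R_j$, or all its chains if there is no other center. The kept flow has value $a_j\ge2r/3$.

The kept flows of different centers use disjoint sets of facilities. Round each by Lemma 1, and open the resulting chains. The expected opening cost is at most $\sum_if_iy_i$.

Each center receives at least $\lfloor2r/3\rfloor\ge r/2$ chains. So a center $j$ can take its missing chains from the nearest other center $j'$. Since $R_{j'}\le R_j$, each borrowed chain costs $j$ at most $3R_j$. The expected number borrowed is $r-a_j$, and each discarded unit of $x^j$ cost at least $R_j$. The expected connection cost of $j$ is therefore at most $3C_j$.

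Every other site $j$ uses the $r$ chains of an earlier center within $6C_j/r$ of it. Its expected cost is at most $6C_j+3C_j$. All these estimates are affine in the rounded flows, so Lemma 1 makes the algorithm deterministic. □

We close with two questions that remain open. For unbounded spread, there is roughly a logarithmic factor between Theorems 1 and 2. In terms of $k$ alone, we do not know whether the factor $O(k)$ can be replaced by a power of $\log k$.

## References

[1] K. Aardal, F. A. Chudak and D. B. Shmoys, "A 3-approximation algorithm for the k-level uncapacitated facility location problem," *Information Processing Letters* 72 (1999), 161–167.

[2] A. A. Ageev, "Improved approximation algorithms for multilevel facility location problems," *Operations Research Letters* 30 (2002), 327–332.

[3] A. Ageev, Y. Ye and J. Zhang, "Improved combinatorial approximation algorithms for the k-level facility location problem," *SIAM Journal on Discrete Mathematics* 18 (2004), 207–217.

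[4] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems," *Journal of the ACM* 45 (1998), 501–555.

[5] J. Byrka, S. Li and B. Rybicki, "Improved approximation algorithm for k-level UFL with penalties, a simplistic view on randomizing the scaling parameter," arXiv:1310.2386, 2013.

[6] J. Byrka, A. Srinivasan and C. Swamy, "Fault-tolerant facility location: a randomized dependent LP-rounding algorithm," *Proceedings of IPCO*, 2010; arXiv:1003.1295.

[7] M. Charikar, S. Guha, É. Tardos and D. B. Shmoys, "A constant-factor approximation algorithm for the k-median problem," *Journal of Computer and System Sciences* 65 (2002), 129–149.

[8] J. Chuzhoy, A. Gupta, J. Naor and A. Sinha, "On the approximability of some network design problems," *ACM Transactions on Algorithms* 4 (2008).

[9] U. Feige, "A threshold of ln n for approximating set cover," *Journal of the ACM* 45 (1998), 634–652.

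[10] S. Guha, A. Meyerson and K. Munagala, "A constant factor approximation algorithm for the fault-tolerant facility location problem," *Journal of Algorithms* 48 (2003), 429–440.

[11] M. Hajiaghayi, W. Hu, J. Li, S. Li and B. Saha, "A constant factor approximation algorithm for fault-tolerant k-median," arXiv:1307.2808, 2013.

[12] M. Hajiaghayi, M. Mahdian and V. Mirrokni, "Metric facility location at the approximation threshold," arXiv:2611.35229, 2026.

[13] E. Halperin and R. Krauthgamer, "Polylogarithmic inapproximability," *Proceedings of STOC*, 2003, 585–594.

[14] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences* 63 (2001), 512–530.

[15] K. Jain and V. V. Vazirani, "Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation," *Journal of the ACM* 48 (2001), 274–296.

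[16] K. Jain and V. V. Vazirani, "An approximation algorithm for the fault tolerant metric facility location problem," *Proceedings of APPROX*, 2000, 177–183.

[17] R. Krishnaswamy and M. Sviridenko, "Inapproximability of the multi-level uncapacitated facility location problem," *Proceedings of SODA*, 2012, 718–734.

[18] R. Raz, "A parallel repetition theorem," *SIAM Journal on Computing* 27 (1998), 763–803.

[19] C. Swamy and D. B. Shmoys, "Fault-tolerant facility location," *ACM Transactions on Algorithms* 4 (2008).

[20] L. Yan and M. Chrobak, "LP-rounding algorithms for the fault-tolerant facility placement problem," arXiv:1205.1281, 2012.

[21] J. Zhang, "Approximating the two-level facility location problem via a quasi-greedy approach," *Mathematical Programming* 108 (2006), 159–176.
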